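# On Fairness and Calibration for Multiple Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk tools often report several probabilities about the same person. For a single outcome, Pleiss et al. showed that calibration can be combined with one equal-cost constraint, at no loss to the worst-off group, by withholding a random share of predictions. We determine how far this guarantee extends when several scores must be calibrated together, with one constraint for each. Suppose that the cost of predicting each outcome is at most $r$ times the cost of inferring it from the other outcomes. We show that exact parity can be guaranteed if and only if $r\le 1/4$, whereas a single outcome allows $r\le1$. In the worst case, the worst-off group's cost then grows by a factor of exactly $1/(1-r)$. Beyond the threshold, the smallest disparity that can be guaranteed is a factor of exactly $4r$. An algorithm that masks synthetic labels attains these bounds for any number of outcomes and groups, while withholding may have to discard every prediction.

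## 1 Introduction

A person assessed by a risk tool often receives more than one number. COMPAS scores general recidivism, violent recidivism and failure to appear, and a clinical model may report the probabilities of many conditions. It is natural to ask that no group bear a larger share of the errors on any of these outcomes.

For one outcome, the limits of this request are well understood. When base rates differ, an imperfect calibrated score cannot equalize both generalized false-positive and false-negative rates [1, 2]. Pleiss, Raghavan, Wu, Kleinberg and Weinberger [3] showed that it can equalize one weighted combination of them, called a *cost*. Their algorithm replaces a random fraction of the better-served group's scores by that group's base rate. It succeeds whenever the worst-off group's cost is at most the cost of predicting this base rate. It leaves the worst-off group untouched, and it is optimal.

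One might run this algorithm once for each outcome. However, a decision maker reads the scores together, and a score that is released can reveal one that was withheld. The withheld score then no longer means what it says, and the correction it needs depends on the person's group. This is the problem that calibration was meant to prevent. To avoid it, the scores must be calibrated as a vector, and their costs can no longer be adjusted one at a time.

We find the best guarantee that survives this requirement. Three things change when there are several outcomes:

- The condition that guarantees parity becomes stricter by a factor of four.
- The worst-off group may have to be made worse off. Under the stricter condition, a factor of $4/3$ always suffices and can be necessary.
- Withholding is no longer optimal. It can be forced to output constants even when almost perfect classifiers satisfy every constraint.

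We give the whole worst-case trade-off between disparity and cost, with an algorithm and matching lower bounds. We also show that, without a condition on how the outcomes depend on each other, one constraint per outcome can force perfect prediction.

## 2 Related Work

**Calibration and error rates** were shown to conflict by Kleinberg et al. [1] and Chouldechova [2]. The error-rate criterion is the Equalized Odds condition of Hardt et al. [4]. The work closest to ours is [3], from which we take the cost functions and the use of random mixtures to preserve calibration. Later work studies fair decisions derived from a calibrated score [5, 6, 7]. Elzayn and Goldin [8] give an exact identity linking miscalibration, imbalance and accuracy, and extend it to a real-valued outcome. These results concern one outcome at a time.

**Multiple predictions** are known to cause difficulties. Dwork and Ilvento [9] show that fairness guarantees need not compose. DiCiccio et al. [10] observe that separately calibrated scores can combine into a miscalibrated one. To our knowledge, no earlier work gives a feasibility guarantee or a tight bound for cost parity of jointly calibrated scores for several outcomes.

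**Controlled release of information** is studied in Bayesian persuasion and in privacy. Sayin and Başar [11] describe the attainable second moments of a posterior mean, for a given finite prior, using completely positive matrices. Wang et al. [12] study how to reveal some functions of the data while keeping others hard to estimate. Our upper bound identifies explicit boxes of attainable error vectors for every prior. It uses two classical ideas: a sample from the posterior has twice the squared error of the posterior mean, as in Cover and Hart [13], and a convex target can be reached if every halfspace containing it can, as in Blackwell [14].

## 3 Problem Setup

There are disjoint groups $G_1,\dots,G_m$. A person has features $x$ and outcomes $y\in\{0,1\}^k$. Outcome $j$ has base rate $\mu_{t,j}\in(0,1)$ in $G_t$. A *classifier* for $G_t$ is a possibly randomized function $f$ of $x$ with values in $[0,1]^k$. All expectations are taken within the group under discussion.

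**Definition 1.** A classifier $f$ is *calibrated* if $\mathbb E[y\mid f]=f$.

**Definition 2.** The *generalized false-positive and false-negative rates* of $f$ on outcome $j$ are
$$c^{fp}_j(f)=\mathbb E[f_j\mid y_j=0],\qquad c^{fn}_j(f)=\mathbb E[1-f_j\mid y_j=1].$$
A *cost function* has the form $g_{t,j}=a_{t,j}\,c^{fp}_j+b_{t,j}\,c^{fn}_j$, where $a_{t,j},b_{t,j}\ge0$ are not both zero.

An *instance* consists of the groups, one cost function for each group and outcome, and a calibrated classifier $h_t$ for each group. Write
$$e_j=\max_t\, g_{t,j}(h_t)$$
for the cost of the worst-off group on outcome $j$.

**Definition 3.** Classifiers $f_1,\dots,f_m$ have *disparity at most $D$* if $g_{t,j}(f_t)\le D\,g_{t',j}(f_{t'})$ for all $t,t',j$. They have *price at most $P$* if $g_{t,j}(f_t)\le P e_j$ for all $t,j$.

Disparity $1$ is *exact parity*. For one outcome and two groups, it is the constraint studied in [3].

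### 3.1 Geometry of Attainable Costs

Let $B_j(f)=\mathbb E(y_j-f_j)^2$. For a calibrated classifier, each cost is a fixed multiple of this squared error (Lemma 1 in Section S1):
$$g_{t,j}(f)=w_{t,j}B_j(f),\qquad w_{t,j}=\frac{a_{t,j}}{1-\mu_{t,j}}+\frac{b_{t,j}}{\mu_{t,j}}.\tag{1}$$

The cost vectors of the calibrated post-processings of $h_t$ form a convex set in $\mathbb R^k$. Exact parity requires these sets to have a common point. Each set lies in a box whose lowest corner is the cost of $h_t$ and whose highest corner is the cost of the *trivial classifier*, which always outputs the base rates. Withholding the whole score vector moves along the diagonal of the box. When $k=1$ the diagonal is the entire box, which explains why withholding is optimal. When $k\ge2$ the set may contain nothing but the diagonal.

How far can the cost of one outcome be raised on its own? If a calibrated classifier predicts the remaining outcomes $y_{-j}$ perfectly, then it must predict $y_j$ at least as well as $\mathbb E[y_j\mid y_{-j}]$ does. This predictor therefore takes over the role of the trivial classifier.

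**Definition 4.** The *leave-one-out cost* of outcome $j$ in $G_t$ is
$$\ell_{t,j}=w_{t,j}\,\mathbb E\big[\operatorname{Var}(y_j\mid y_{-j})\big].$$
An instance is *$r$-bounded* if $e_j\le r\,\ell_{t,j}$ for all $t$ and $j$.

If there is one outcome, or if the outcomes are independent, then $\ell_{t,j}$ is the cost of the trivial classifier. For $k=1$, the feasibility condition of [3] says exactly that the instance is $1$-bounded.

## 4 Equalizing Costs for Several Outcomes

**Feasibility.** Our main result identifies every pair of disparity and price that can be guaranteed.

**Theorem 1 (Optimal trade-off).** *Fix real numbers $r>0$, $D\ge1$ and $P\ge1$. Every $r$-bounded instance admits calibrated classifiers with disparity at most $D$ and price at most $P$ if and only if*
$$D\ge4r\qquad\text{and}\qquad P\ge\frac{D}{D-r}.$$
*When these conditions hold, the classifiers can be obtained by post-processing $h_1,\dots,h_m$. When they fail, there is a counterexample with two groups in which every cost is the generalized false-positive rate. If $D<4r$, two outcomes suffice.*

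(Proof in Sections S2 and S3.) The counterexamples apply to all calibrated classifiers built from the features, so retraining does not avoid them. The table compares the theorem with what the argument of [3] gives for one outcome.

| | One outcome | Any number of outcomes |
|---|---|---|
| Exact parity is guaranteed iff | $r\le1$ | $r\le1/4$ |
| Worst-case price in that range | $1$ | $1/(1-r)$ |
| Smallest guaranteed disparity | $\max\{1,r\}$ | $\max\{1,4r\}$ |

**An Algorithm.** Hiding a score is unreliable because the other scores may encode it. The outcomes cannot encode one another in this way, since the leave-one-out cost limits what they reveal about each other. We therefore convert the scores into synthetic outcomes before hiding anything.

Given a person's score vector $h_t$, draw $y'$ from the conditional distribution of $y$ given $h_t$. One can think of $y'$ as the outcomes of a random member of the same group with the same scores. For a *mask* $A\subseteq\{1,\dots,k\}$, keep only the coordinates of $y'$ in $A$, and output
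$$f^A=\mathbb E[y\mid y'_A].\tag{2}$$
This classifier is calibrated. Lemma 3 shows that
$$g_{t,j}(f^A)\le 2g_{t,j}(h_t)\ \text{ if } j\in A,\qquad g_{t,j}(f^A)\ge\ell_{t,j}-2g_{t,j}(h_t)\ \text{ if } j\notin A.$$
Each bound holds whatever the mask does on the other coordinates. We can therefore push any chosen costs up while holding the rest down. By a separation argument, a suitable mixture of masks meets all $k$ targets at once.

> **Algorithm 1: Equalizing costs by masking synthetic labels**
>
> **Input:** an $r$-bounded instance and $D\ge\max\{1,4r\}$. Set $\beta=r/(D-r)$.
>
> For each group $G_t$:
>
> 1. Find a distribution $\lambda$ on masks such that, for every $j$,
> $$\frac{e_j}{D-r}\ \le\ (1-\beta)\,g_{t,j}(h_t)+\beta\sum_A\lambda_A\,g_{t,j}(f^A)\ \le\ \frac{D\,e_j}{D-r}.$$
> 2. Let $\tilde h_t$ output $h_t$ with probability $1-\beta$. Otherwise, it draws $A\sim\lambda$ and outputs $f^A$.
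>
> **Return** $\tilde h_1,\dots,\tilde h_m$.

Step 1 is a linear program, and it always has a solution supported on at most $k+1$ masks. Section S6 shows how to approximate one without listing all the masks.

**Implications.** Synthetic labels may seem an unnecessary detour. The direct extension of [3] would choose a set $A$ of scores to release, at random and independently of the person, and then recalibrate by outputting $\mathbb E[y\mid A,(h_t)_A]$. Call this a *withholding scheme*. We allow any distribution of $A$, and a different one in each group.

**Theorem 2 (Failure of withholding).** *For every $r\in(0,1/4]$ there is an $r$-bounded instance with two groups and two independent outcomes in which a withholding scheme achieves exact parity only if it outputs the trivial classifier in both groups.*

(Proof in Section S4.) On this instance withholding has price $1/r$, while Algorithm 1 has price $1/(1-r)$.

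Pleiss et al. object to their own solution because it harms one group and does so by lottery. Algorithm 1 also uses a lottery, for at most one third of the population. Theorem 1 adds a further objection that applies to every method. With several outcomes, parity can require raising the error on an outcome for the group that was already worst off on it.

**Impossibility with One Constraint per Outcome.** The leave-one-out cost depends on all the outcomes together. It cannot be replaced by a test that examines only a bounded number of them at a time.

**Theorem 3 (Impossibility).** *Let $s\ge1$ be an integer, let $\nu\in(1/2,1)$ be a dyadic rational, and let $1\le D<\nu/(1-\nu)$. There are outcome distributions for two groups, with all base rates in $\{\nu,1-\nu\}$, such that:*

1. *within each group, any $s$ outcomes are independent; and*
2. *whatever the features, calibrated classifiers whose generalized false-positive rates have disparity at most $D$ must predict every outcome perfectly.*

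(Proof in Section S5.) With $\nu$ near $1/2$, the theorem rules out exact parity for imperfect classifiers although the base rates almost agree. With $\nu$ near $1$, it rules out any prescribed disparity.

## 5 Examples

We now describe the instances behind Theorem 2 and the lower bounds of Theorem 1. Each has two groups, uses the generalized false-positive rate as its cost, and takes $h_t$ to be the Bayes classifier $\mathbb E[y\mid x]$.

**Indistinguishable Outcomes.** Let $u$ and $v$ be binary variables that rarely differ, such as two records of the same event. Both have mean $\nu>1/2$ in $G_1$ and mean $1-\nu$ in $G_2$. In each group,
$$\Pr[u=1,v=0]=\Pr[u=0,v=1]=p/2.$$
The outcomes are $y=(u,1-v)$, and the only feature is $x=u+v$.

Since the feature cannot tell $u$ from $v$, any calibrated pair of scores sums to one. The two false-positive constraints then act like the two conflicting constraints of [1]. For small $p$, inferring one outcome from the other has squared error about $p$, while the Bayes classifier has squared error $p/4$. This is the source of the factor four.

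**A Chain of Independent Outcomes.** Take positive numbers $p_0,\dots,p_k\le\delta<1/2$ with $p_{j-1}=2r\,p_j$. Call an index *rare* in $G_1$ if it is even, and rare in $G_2$ if it is odd. In each group, $y_0,\dots,y_k$ are independent. The variable $y_j$ has mean $p_j$ if $j$ is rare and is a fair coin otherwise. The outcomes are $y_1,\dots,y_k$, and $y_0$ is auxiliary.

The features show every rare variable. They show a coin $y_j$, for $j\ge1$, unless $y_{j-1}=1$, in which case that entry is blank.

A blank gives away the preceding rare outcome, so hiding that outcome also raises the error on the coin. The other group must match this error, which raises its own error on the next coin. The increases accumulate along the chain as a geometric series.

**Scores That Reveal Each Other.** Fix $\theta\in(0,1)$. The features are independent uniform signs $\sigma_1,\sigma_2$. In $G_1$, define a score vector $h$ by
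$$2h-(1,1)=\begin{cases}(\sigma_1,\ \theta^2\sigma_2)&\text{if }\sigma_1=\sigma_2,\\ (\theta\sigma_1,\ \theta\sigma_2)&\text{if }\sigma_1\ne\sigma_2.\end{cases}$$
Given the features, the two outcomes are independent with mean vector $h$. In $G_2$, the two outcomes are exchanged.

For $\theta$ near $1$, both scores are almost perfect. But each score takes four distinct values, one for each feature vector, so releasing either reveals both.

## 6 Discussion and Conclusion

Calibration remains compatible with one error constraint per outcome when the classifiers are accurate enough relative to the leave-one-out costs. The margin required is a factor of four, and the worst-off group's cost rises by at most one third. Neither constant can be improved, and neither grows with the number of outcomes or groups.

Theorem 1 is exact as a worst-case statement, and a particular instance may permit more. Our results also concern known distributions. Estimating the classifiers (2) may take many samples when $k$ is large, and we have not evaluated the algorithm on data. Finally, the price bound is tight for independent outcomes, but the example requiring $D\ge4r$ uses dependent ones. For independent outcomes we show only that $D\ge2r$ is necessary, and the best constant remains open.

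---

# Supplementary Information

Within a fixed group we omit the index $t$, and subscripts on classifiers denote coordinates.

## S1 Costs of Calibrated Classifiers

We first record some standard facts. The one-outcome forms of (a) and (c) appear in [1, 3].

**Lemma 1.**

*(a) If $f$ is calibrated, then*
$$B_j(f)=\mathbb E[f_j(1-f_j)]=(1-\mu_j)\,c_j^{fp}(f)=\mu_j\,c_j^{fn}(f)\le\mu_j(1-\mu_j).$$

*(b) If $S$ is a possibly randomized function of $x$, then $\mathbb E[y\mid S]$ is calibrated.*

*(c) A mixture of calibrated classifiers, with the component chosen independently of the person, is calibrated. Its costs are the corresponding averages.*

*Proof.* (a) Given $f$, the outcome $y_j$ is Bernoulli with mean $f_j$. So each of $(y_j-f_j)^2$, $(1-y_j)f_j$ and $y_j(1-f_j)$ has conditional mean $f_j(1-f_j)$. This gives the equalities. The inequality follows from Jensen's inequality and $\mathbb Ef_j=\mu_j$.

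(b) This is the tower property.

(c) Calibration is equivalent to $\mathbb E[(y-f)\phi(f)]=0$ for every bounded measurable $\phi$. This expectation and the costs are linear in the mixing weights. ∎

Equation (1) follows from (a). The next lemma is the tool for our lower bounds.

**Lemma 2.** *Let $h=\mathbb E[y\mid x]$, and let $f$ be any calibrated classifier. Let $h'$ be a conditionally independent copy of $h$ given $f$. Then $f=\mathbb E[h\mid f]$ and*
$$B_j(f)=B_j(h)+\tfrac12\,\mathbb E(h_j-h'_j)^2.$$

*Proof.* The internal randomness of $f$ is independent of $(x,y)$, so $\mathbb E[y\mid x,f]=h$. Hence $\mathbb E[h\mid f]=\mathbb E[y\mid f]=f$, and $y_j-h_j$ is orthogonal to $h_j-f_j$. It follows that $B_j(f)=B_j(h)+\mathbb E[\operatorname{Var}(h_j\mid f)]$. Finally, a variance is half the expected squared difference of two independent copies. ∎

## S2 Proof of the Guarantee for Algorithm 1

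Fix a group with calibrated classifier $h$. By construction, $y$ and $y'$ are independent and identically distributed given $h$. In particular, $y'$ has the same distribution as $y$, and
$$\Pr[y_j\ne y'_j]=2\,\mathbb E[h_j(1-h_j)]=2B_j(h).\tag{S1}$$

**Lemma 3.** *If $j\in A$, then $g_j(f^A)\le2g_j(h)$. If $j\notin A$, then $g_j(f^A)\ge\ell_j-2g_j(h)$.*

*Proof.* Suppose $j\in A$. Among all functions of $y'_A$, the conditional mean $f^A_j$ has the least squared error for $y_j$. Comparing it with $y'_j$ and using (S1) gives $B_j(f^A)\le2B_j(h)$.

Suppose $j\notin A$. Then $\phi=f_j^A$ is a function of $y'_{-j}$ with values in $[0,1]$. Since $y'$ is distributed as $y$,
$$\mathbb E(y'_j-\phi)^2\ge\mathbb E[\operatorname{Var}(y_j\mid y_{-j})].$$
Because $y_j$ and $y'_j$ are binary,
$$(y_j-\phi)^2-(y'_j-\phi)^2=(y_j-y'_j)(1-2\phi)\ge-|y_j-y'_j|.$$
Taking expectations and using (S1) gives
$$B_j(f^A)\ge\mathbb E[\operatorname{Var}(y_j\mid y_{-j})]-2B_j(h).$$
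By Lemma 1(b), $f^A$ is calibrated. Multiplying both bounds by $w_j$ and applying (1) completes the proof. ∎

**Lemma 4.** *Let $L_j\le U_j$ for $j=1,\dots,k$. Suppose that for every mask $A$ there is a vector $C(A)\in\mathbb R^k$ with $C_j(A)\le U_j$ for $j\in A$ and $C_j(A)\ge L_j$ for $j\notin A$. Then a convex combination of at most $k+1$ of these vectors lies in the box $\prod_j[L_j,U_j]$.*

*Proof.* Suppose that their convex hull misses the box. Both sets are compact and convex, so there is a vector $\xi$ such that, for every $A$,
$$\sum_j\xi_jC_j(A)>\sum_{j:\,\xi_j>0}\xi_jU_j+\sum_{j:\,\xi_j\le0}\xi_jL_j.$$
For $A=\{j:\xi_j>0\}$, each term on the left is at most the corresponding term on the right, a contradiction. The bound $k+1$ follows from Carathéodory's theorem. ∎

**Proof of sufficiency in Theorem 1.** Since $D\ge4r$, we have $0<\beta\le1/3$. Set
$$C_j(A)=(1-\beta)g_j(h)+\beta g_j(f^A),\qquad L_j=\frac{e_j}{D-r},\qquad U_j=\frac{D\,e_j}{D-r}.$$
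Then $L_j\le U_j$ because $D\ge1$. If $j\in A$, Lemma 3 gives
$$C_j(A)\le(1+\beta)g_j(h)\le(1+\beta)e_j=U_j.$$
If $j\notin A$, Lemma 3 and $r$-boundedness give
$$C_j(A)\ge\beta\ell_j+(1-3\beta)g_j(h)\ge\beta\ell_j\ge\beta e_j/r=L_j.$$
By Lemma 4, Step 1 of the algorithm has a solution. By Lemma 1(c), the resulting classifier is calibrated, and its cost on outcome $j$ lies in $[L_j,U_j]$.

This interval is the same for every group, and $U_j=DL_j$. So the disparity is at most $D$, and the price is at most $D/(D-r)$. ∎

## S3 Proof of Optimality

### S3.1 The Disparity Bound

**Lemma 5.** *If $1\le D<4r$, there is an $r$-bounded instance with two groups and two outcomes in which no calibrated classifiers have disparity at most $D$.*

*Proof.* Choose $R$ with $\max\{D,2r\}<R<4r$. Use the first example of Section 5 with
$$\nu=\frac R{1+R},\qquad p=4\nu(1-\nu)\Big(1-\frac R{4r}\Big).$$
Then $0<p/2<\nu(1-\nu)<\min\{\nu,1-\nu\}$, so the required distributions exist.

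In both groups the Bayes classifier is $h=(x/2,\,1-x/2)$, and its squared error on each outcome is $p/4$. For either outcome and either group,
$$\mathbb E[\operatorname{Var}(y_j\mid y_{-j})]=\frac p2\Big(1-\frac p{2\nu}\Big)+\frac p2\Big(1-\frac p{2(1-\nu)}\Big)=\frac{pR}{4r}.$$
The weights $(w_{t,1},w_{t,2})$ are $\big(\frac1{1-\nu},\frac1\nu\big)$ in $G_1$ and $\big(\frac1\nu,\frac1{1-\nu}\big)$ in $G_2$. Therefore
$$e_j=\frac p{4(1-\nu)},\qquad\min_t\ell_{t,j}=\frac{pR}{4r\nu}=\frac{e_j}r,$$
and the instance is $r$-bounded.

Let $f$ be any calibrated classifier for $G_t$. By Lemma 2, $f=\mathbb E[h\mid f]$, so $f_2=1-f_1$. By Lemma 1(a), its two squared errors have a common value $z_t$. By Lemma 2, $z_t\ge p/4>0$.

On outcome 1, the cost of $G_1$ divided by that of $G_2$ is $Rz_1/z_2$. On outcome 2, the cost of $G_2$ divided by that of $G_1$ is $Rz_2/z_1$. The product of these ratios is $R^2$, so one of them is at least $R>D$. ∎

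### S3.2 The Price Bound

**Lemma 6.** *For every $r>0$, $k\ge1$ and $\delta\in(0,1/2)$, the chain instance of Section 5 is $r$-bounded. If calibrated classifiers for it have disparity at most $D$ and price at most $P$, then*
$$\sum_{i=0}^{k-1}\Big(\frac{(1-\delta)r}{D}\Big)^i\le\min\Big\{P,\ \frac Dr\Big\}.$$

*Proof.* In the group where $j$ is rare, the Bayes classifier has $h_j=y_j$. In the group where $y_j$ is a coin, $h_j=y_j$ if $y_{j-1}=0$, and $h_j=1/2$ otherwise. Hence
$$e_j=p_{j-1}/2=r\,p_j.$$
The outcomes are independent, so the two leave-one-out costs are the base rates $p_j$ and $1/2$. The instance is therefore $r$-bounded.

Consider calibrated classifiers with disparity at most $D$ and price at most $P$. Let $\tau_j$ be the cost on outcome $j$ in the group where $y_j$ is a coin. Lemma 2 gives $\tau_1\ge e_1$.

Fix $j\ge2$, and let $f$ be the classifier of the group where $y_j$ is a coin. In this group $j-1$ is rare. Take $h'$ as in Lemma 2. If $h_{j-1}\ne h'_{j-1}$, then one of $h_j,h'_j$ equals $1/2$ and the other lies in $\{0,1\}$. So, in all cases,
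$$(h_j-h'_j)^2\ge\tfrac14(h_{j-1}-h'_{j-1})^2.$$
Since $B_{j-1}(h)=0$, applying Lemma 2 to both coordinates gives
$$B_j(f)\ge B_j(h)+\tfrac14B_{j-1}(f).\tag{S2}$$
By Lemma 1(a), $\tau_j=2B_j(f)$ and $e_j=2B_j(h)$. The same lemma and the disparity bound give
$$B_{j-1}(f)=(1-p_{j-1})\,c^{fp}_{j-1}(f)\ge(1-\delta)\,\tau_{j-1}/D.$$
Substituting into (S2) and using $e_{j-1}=2r\,e_j$, we obtain
$$\frac{\tau_j}{e_j}\ge1+\frac{(1-\delta)r}{D}\cdot\frac{\tau_{j-1}}{e_{j-1}}.$$
By induction, $\tau_k/e_k$ is at least the sum in the statement.

On the other hand, $\tau_k/e_k\le P$ by the definition of price. Also, by Lemma 1(a), the group where $k$ is rare has cost at most $p_k$ on outcome $k$. Hence $\tau_k\le Dp_k=De_k/r$. ∎

**Proof of necessity in Theorem 1.** If $D<4r$, apply Lemma 5. Otherwise, suppose that $P<D/(D-r)$. As $k\to\infty$ and $\delta\to0$, the sum in Lemma 6 tends to $D/(D-r)$. It therefore exceeds $P$ for some $k$ and $\delta$, and that instance is a counterexample. ∎

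Lemma 6 also proves the claim about independent outcomes in Section 6. If $D<2r$, the sum exceeds $2>D/r$ for suitable $k$ and $\delta$, so disparity $D$ is unattainable at any price.

## S4 Proof of the Failure of Withholding

**Proof of Theorem 2.** Use the third example of Section 5, and put $V=(1+\theta^2)/2$. Choose $\theta\in(0,1)$ so that $1-\theta^2V=r$.

Both outcomes have mean $1/2$, and
$$\mathbb E[(2y_1-1)(2y_2-1)]=\tfrac12\theta^2-\tfrac12\theta^2=0.$$
They are therefore independent fair coins, and every leave-one-out cost is $1/2$. By Lemma 1(a), the cost of $h$ on outcome $j$ is $\frac12\big(1-\mathbb E(2h_j-1)^2\big)$. So the cost vector is $\frac12(1-V,\ 1-\theta^2V)$ in $G_1$ and its reverse in $G_2$. Thus $e_1=e_2=r/2$, and the instance is $r$-bounded.

Either score determines the features. A withholding scheme therefore outputs $h$ when $A\ne\emptyset$ and $(1/2,1/2)$ when $A=\emptyset$. Let $q_t$ be the probability that $A\ne\emptyset$ in $G_t$. The cost vectors of the two groups are
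$$\tfrac12\big(1-q_1V,\ 1-q_1\theta^2V\big)\qquad\text{and}\qquad\tfrac12\big(1-q_2\theta^2V,\ 1-q_2V\big).$$
They are equal only if $q_1=\theta^2q_2$ and $q_2=\theta^2q_1$. Since $\theta<1$, this forces $q_1=q_2=0$. ∎

## S5 Proof of Impossibility

**Proof of Theorem 3.** Put $R=\nu/(1-\nu)$. Choose $\eta\in(0,1)$ so that $\kappa=(1+\eta)/(1-\eta)$ satisfies $\kappa D<R$.

*The outcomes.* We use the standard polynomial construction of $s$-wise independent variables [15]. Let $k\ge s$ be a large power of two for which $\nu k$ is an integer. Index the outcomes by the field $\mathbb F_k$, and split it into sets $I$ and $J$ of size $k/2$.

For each $j$, independently choose a uniformly random set $T_j\subseteq\mathbb F_k$ of size $\nu k$. For a polynomial $Q$ over $\mathbb F_k$ of degree less than $s$, let
$$z_j(Q)=\mathbf 1[Q(j)\in T_j].$$
For $Q\ne Q'$, let $d_I$ and $d_J$ count the coordinates in $I$ and in $J$ at which $z(Q)$ and $z(Q')$ differ.

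Put $M=\nu(1-\nu)k$. The two polynomials agree at no more than $s-1$ points. At each other point, the bits differ independently with probability $2M/(k-1)$. Hence $|\mathbb E d_I-M|\le s$. Once $s\le\eta M/2$, Hoeffding's inequality gives
$$\Pr\big[|d_I-M|>\eta M\big]\le2\exp(-\eta^2M^2/k),$$
and the same bound holds for $d_J$. There are at most $k^{2s}$ pairs of polynomials, while $M^2/k$ grows linearly in $k$. For large $k$, a union bound therefore lets us fix the sets $T_j$ so that every pair satisfies
$$d_I\le\kappa\,d_J\qquad\text{and}\qquad d_J\le\kappa\,d_I.\tag{S3}$$
These inequalities also hold when $Q=Q'$.

Now draw $Q$ uniformly. In $G_1$, set $y_j=z_j(Q)$ for $j\in I$ and $y_j=1-z_j(Q)$ for $j\in J$. In $G_2$, complement every coordinate. The values of $Q$ at any $s$ points are independent and uniform, so any $s$ outcomes are independent. In $G_1$ the base rates are $\nu$ on $I$ and $1-\nu$ on $J$, and in $G_2$ they are reversed.

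*The classifiers.* Let $f$ be a calibrated classifier for either group, based on any features. Let $y'$ be a conditionally independent copy of $y$ given $f$. Applying (S1) to $f$ gives
$$\sum_{j\in I}B_j(f)=\tfrac12\,\mathbb E\,\big|\{j\in I:y_j\ne y'_j\}\big|,$$
and likewise for $J$. Both $y$ and $y'$ arise from polynomials, and complementing a coordinate does not change whether they differ there. By (S3), each of the two sums is at most $\kappa$ times the other.

Let $F_t(I)$ and $F_t(J)$ be the sums of the generalized false-positive rates in $G_t$ over $I$ and $J$. Lemma 1(a) now gives
$$F_1(I)\ge\frac R\kappa F_1(J),\qquad F_2(J)\ge\frac R\kappa F_2(I).$$
If the disparity is at most $D$, then
$$F_1(I)\ \ge\ \frac R\kappa F_1(J)\ \ge\ \frac R{\kappa D}F_2(J)\ \ge\ \frac{R^2}{\kappa^2D}F_2(I)\ \ge\ \Big(\frac R{\kappa D}\Big)^2F_1(I).$$
Since $R>\kappa D$, all four sums are zero. By Lemma 1(a), every squared error is zero, so both classifiers are perfect. ∎

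## S6 Approximate Calibration and Computation

**Approximate calibration.** For any classifier $f$, let $\bar f=\mathbb E[y\mid f]$, which is calibrated by Lemma 1(b). Suppose that $\mathbb E|f_j-\bar f_j|\le\varepsilon$ for every $j$. Then
$$|c_j^{fp}(f)-c_j^{fp}(\bar f)|\le\frac{\varepsilon}{1-\mu_j},\qquad|c_j^{fn}(f)-c_j^{fn}(\bar f)|\le\frac{\varepsilon}{\mu_j},$$
so $|g_j(f)-g_j(\bar f)|\le w_j\varepsilon$. Our lower bounds thus apply to $f$ after each cost is changed by at most $w_j\varepsilon$. Likewise, an approximately calibrated input $f$ to Algorithm 1 can first be replaced by $\bar f$.

**Finding the masks.** Blackwell's procedure [14] approximates Step 1 without enumerating all $2^k$ masks. Scale the costs by a common factor so that they lie in $[0,1]$, and use the notation of Section S2. Start with any mask $A_1$. Given the average $\bar C$ of $C(A_1),\dots,C(A_n)$, choose
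$$A_{n+1}=\{j:\bar C_j>U_j\}.$$

Let $z$ be the point of the target box nearest to $\bar C$, and let $\Delta_n=\|\bar C-z\|_2$. Since $0\le L_j\le C_j(\emptyset)\le1$, we have $z\in[0,1]^k$. The inequalities of Section S2 give $\langle\bar C-z,\ C(A_{n+1})-z\rangle\le0$, coordinate by coordinate. Therefore
$$(n+1)^2\Delta_{n+1}^2\le\big\|n(\bar C-z)+C(A_{n+1})-z\big\|_2^2\le n^2\Delta_n^2+k.$$
As $\Delta_1^2\le k$, induction gives $\Delta_n\le\sqrt{k/n}$. The uniform distribution on the first $\lceil k/\varepsilon^2\rceil$ masks therefore satisfies every constraint of Step 1 to within $\varepsilon$, and the resulting classifier is exactly calibrated.
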